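# On Learning, Lower Bounds and the Limits of Black-Box Randomized Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klivans, Kothari and Oliveira showed that an efficient *deterministic* exact learner for a circuit class $\mathcal C$ yields a function that is computable in time $\mathrm{poly}(S)$ and has no $\mathcal C$-circuits of size $S$. Volkovich proved an analogue for *randomized* learners when $S$ is a fixed polynomial. For general $S$, his argument needs time about $S(S(n))$. We show that this self-composition is unavoidable for algebrizing proofs that apply to every class and use the learner and its hypotheses as black boxes.

Let $n\le S\le T\le 2^{n^2}$ be nondecreasing, with $T(n)<S(S(n)^{1/5})$. We construct an oracle $A$, a class $\mathcal C$ of $A$-circuits and a black-box randomized exact learner for $\mathcal C$ such that $\mathsf{PromiseBPTIME}(T)\subseteq\mathsf{SIZE}(S)[\mathcal C]$. The machines may query the multilinear extension of $A$ and may choose the learner's coins. In this model:

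1. Hardness $n^k$ costs time $n^{\Theta(k^2)}$, against $n^{O(k)}$ for deterministic learners.
2. Exponential time guarantees only half-exponential hardness, against $2^{\Omega(n)}$ for deterministic learners.
3. The exponential-time analogue of Volkovich's compactness property for promise problems can fail.

## 1 Introduction

An algorithm that learns a circuit class can be used to find a function outside the class. Fortnow and Klivans [7] began the systematic study of this connection, and [8] is a recent survey. We ask how much time it takes to compute the hard function.

For deterministic learners the answer is known up to a polynomial. Klivans, Kothari and Oliveira [12] diagonalize against the learner itself. If $\mathcal C$ is exactly learnable in deterministic polynomial time, they obtain hardness $S(n)$ in time $\mathrm{poly}(S(n))$, for sizes up to $2^{\Omega(n)}$.

A randomized learner is harder to exploit, since different coins may lead to different diagonal functions. The results of [7,12] place a hard language in randomized exponential time, and Oliveira and Santhanam [15] reach such a conclusion from much slower learners. Volkovich [18] combined this approach with the padding method of Santhanam [16]. He showed that efficient randomized learning implies $\mathsf{BPP}/1\not\subseteq\mathsf{SIZE}(n^k)[\mathcal C]$ for every $k$. These proofs arithmetize a hard computation, but they use the learner only by running it and evaluating its hypotheses.

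Volkovich also identified a "black-box barrier". An argument that is indifferent to the class and to the learner cannot prove $\mathsf{BPP}/1\not\subseteq\mathsf{P/poly}[\mathcal C]$, because $\mathcal C$ might contain all circuits. This leaves room for a randomized version of [12] at every size, with hardness $S$ in time $\mathrm{poly}(S)$. We show that black-box algebrizing arguments cannot deliver it, and we locate the point where they stop.

### 1.1 Our Results

We use the algebrization framework of Aaronson and Wigderson [1], with a second oracle for the learner. A *world* is a pair of oracles $(A,\Lambda)$. The circuits of $\mathcal C$ have $A$-gates. Algorithms and hypotheses may query both $\Lambda$ and the multilinear extension $\tilde A$ of $A$. No extension of $\Lambda$ is supplied, and this is the sense in which the learner is a black box. Since $\Lambda$ is an ordinary Boolean oracle, an algorithm can rewind the learner, fix its coins or feed it pseudorandom ones.

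Our main result is the following construction.

**Theorem 1.** *Let $S,T$ be nondecreasing with $n\le S(n)\le T(n)$, and put $v(n)=\max\{m:S(m)\le T(n)\}$. Suppose that*
$$\big(v(n)+\log T(v(n))\big)\cdot\log T(n)=o(S(n)).\tag{1}$$
*Then there are a world $(A,\Lambda)$ and a class $\mathcal C$ of $A$-circuits such that, in this world:*

1. *$\mathcal C$ is exactly learnable with high probability from equivalence queries alone, by an algorithm that does not depend on $S$ or $T$.*
2. *Both $\mathsf{PromiseBPTIME}(T)$ and $\mathsf{BPTIME}(T)/1$ are contained in $\mathsf{SIZE}(S)[\mathcal C]$.*

By [2], this class is also PAC learnable from random examples under every distribution. Condition (1) holds whenever
$$T(n)\le 2^{n^2}\qquad\text{and}\qquad T(n)<S\big(S(n)^{1/5}\big).$$
Indeed, then $n\le v(n)<S(n)^{1/5}$, and the left side of (1) is at most $2v(n)^4$.

In this range the theorem is tight up to polynomial changes of the inner and outer functions. The matching statement is a rescaling of the proof in [18], and it needs no new idea.

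**Theorem 2.** *In any world, let $\mathcal C$ be a class of $A$-circuits that is exactly learnable with high probability, or PAC learnable with membership queries. There is a constant $c$, depending only on the exponent of the learner's running time, such that for every nondecreasing time-constructible $S$ with $n\le S(n)\le2^{n/5}$,*
$$\mathsf{BPTIME}\big(S(S(n)^c)^c\big)/1\not\subseteq\mathsf{SIZE}(S)[\mathcal C].$$

For integers $k,b\ge2$, the two theorems give the following bounds on the time needed to compute a hard function.

| Hardness | Enough, deterministic learner [12] | Enough, randomized learner | Not enough, randomized learner |
|---|---|---|---|
| $n^k$ | $n^{O(k)}$ | $n^{O(k^2)}$ | $n^{k^2-1}$ |
| $2^{\log^b n}$ | $2^{O(\log^b n)}$ | $2^{O(\log^{b^2}n)}$ | $2^{\log^e n}$ for $b\le e<b^2$ |

At exponential time, Theorem 2 gives $\mathsf{BPE}/1\not\subseteq\mathsf{SIZE}(S)[\mathcal C]$ when $S(S(n)^c)\le2^n$. Theorem 1 gives a world with $\mathsf{PromiseBPE}\subseteq\mathsf{SIZE}(S)[\mathcal C]$ when $S(S(n)^{1/5})>2^{n^2}$. The threshold is therefore half-exponential in the sense of [14].

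The closest earlier barriers we know of are in [1] and in the work of Chen, Hu and Ren [4]. They give algebraic oracles under which randomized exponential time has polynomial-size, or even linear-size, circuits. By Theorem 2, those circuits cannot be learnable in those worlds. The paper [4] also proves a half-exponential barrier for a subclass of exponential-time Merlin–Arthur protocols.

Our last result concerns a proposal from [18]. Call a promise problem $\Pi$ *compact* if a circuit upper bound for $\bigcap_O\mathsf P^O$ carries over, with polynomial loss, to a single $\mathsf P^O$. Here $O$ ranges over the languages consistent with $\Pi$. With $\mathsf E$ in place of $\mathsf P$, the loss can be far larger.

**Theorem 3.** *For every $0<\varepsilon<1$ there are a world, a class $\mathcal C$ of $A$-circuits, a problem $\Pi\in\mathsf{PromiseBPP}$ and a constant $c$ such that, in this world, $\mathsf E^O\not\subseteq\mathsf{SIZE}(2^{n/c})[\mathcal C]$ for every $O$ consistent with $\Pi$, while $\bigcap_O\mathsf E^O\subseteq\mathsf{SIZE}(2^{n^\varepsilon})[\mathcal C]$.*

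### 1.2 Our Techniques and Ideas

**The difficulty.** Since Wilson [19], oracle circuit upper bounds have been obtained by writing a machine's truth table at a location that the machine cannot find. A learner undermines this. Once the table belongs to $\mathcal C$, the learner must succeed on it for most coins. The machine can test whether this happens and then change its output.

**A learner that keeps a secret.** Each coin string of our learner selects a list of truth tables. The oracle predicts with the first table on the list that agrees with the data. Appending a table $g$ affects only those queries that $g$ fits and that previously had no match. We arrange that, for *every* $g$ simultaneously, the machine rarely makes such a query on a list that is still allowed to grow. Its own truth table can then be appended unnoticed.

To achieve this, we fill the lists with samples from a distribution supported on the tables whose absence the machine notices most often. Changing the lists changes the machine's behavior, so the distribution comes from Kakutani's fixed-point theorem [11]. Reflective oracles [6] use that theorem to resolve a similar circularity. A machine that fixes the coins can still diagonalize against a few lists. The same fixed point therefore seals the heavily queried lists, in the spirit of the heavy-query method of [10]. These lists account for a small fraction of the learner's coins.

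**Where the self-composition appears.** The lists may contain information about $A$, which the machine can check against $\tilde A$. In time $T(n)$ it reaches only tables on $v(n)$ variables. We keep the information in those lists to roughly $2^{O(v(n))}$ bits, up to the other factors in (1). There are $2^{S(n)}$ possible hiding places, so one remains available when $v(n)$ is well below $S(n)$. This step uses the communication view of $\tilde A$ from [1] and the XOR encoding from [4].

### 1.3 Organization

Section 2 fixes the model, and Section 3 builds the learner. Sections 4, 5 and 6 prove Theorems 1, 2 and 3, respectively. Section 7 discusses the scope of the barrier.

## 2 Preliminaries

Logarithms are to base 2. Inequalities between resource bounds are required only for large $n$, and non-integer bounds are rounded.

**Definition 1 (Circuit Classes).** The size of an $A$-circuit is its number of wires, including wires from constants into oracle gates. As in [18], a *circuit class* is a set $\mathcal C$ of circuits that is closed under fixing an input to a constant, with no increase in size. $\mathsf{SIZE}(S)[\mathcal C]$ consists of the languages with $\mathcal C$-circuits of size $O(S(n))$ at every length. A promise problem belongs to it if some language consistent with the problem does.

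**Definition 2 (Worlds).** A query to $\tilde A$ names a length $m$, a finite field $\mathbb F$ and a point of $\mathbb F^m$. It has at least $\log|\mathbb F|$ bits. The answer is the value at that point of the multilinear polynomial that agrees with $A$ on $\{0,1\}^m$. In the world $(A,\Lambda)$, all machines, learners and hypotheses have access to $\tilde A$ and $\Lambda$.

A randomized machine defines the promise problem whose yes-instances it accepts with probability at least $3/4$ and whose no-instances it accepts with probability at most $1/4$. A machine with one bit of advice needs bounded error only with the correct bit.

An *equivalence query* submits a hypothesis circuit and receives either a confirmation or an arbitrary counterexample. A *membership query* asks for a value of the target. The class $\mathcal C$ is *exactly learnable with high probability* if a randomized algorithm using these queries identifies every target with probability at least $2/3$. Its running time must be polynomial in the number of variables and the $\mathcal C$-size of the target. Such an algorithm yields a PAC learner with membership queries, and one without them if it uses only equivalence queries [2].

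## 3 A Learner That Keeps a Secret

Fix a nondecreasing sequence $(n_i)$. A *table of block $i$* is a Boolean function on at most $n_i$ variables. There are at most $2^{2^{n_i}+1}$ of them.

**Definition 3 (Libraries).** Block $i$ of a *library* $\Gamma$ has one *cell* for each $\rho\in\{0,1\}^{2^i}$. Each cell holds a finite list of tables of block $i$ and is either *open* or *sealed*.

A query to $\Gamma$ is a tuple $(\rho,r,h,x)$, where $h$ is a list of labelled points of $\{0,1\}^r$ and $x\in\{0,1\}^r$. A table *fits* the query if it has $r$ variables and agrees with $h$. The oracle $\Lambda_\Gamma$ returns $g(x)$, where $g$ is the first fitting table in cell $\rho$. If there is none, the query *fails* and the answer is 0. Malformed queries are also answered by 0.

A query to block $i$ has length at least $2^i$. We will change a library only by sealing cells and by appending tables to open cells. Thus a query that has succeeded keeps its answer forever.

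For a run of a procedure with oracle $\Lambda_\Gamma$, let $\mathsf{Miss}(i,g)$ be the event that some query to an open cell of block $i$ fails and is fitted by $g$.

### 3.1 Making Every Table Inconspicuous

Fix a library, a range of blocks $\ell\le i\le I$, positive integers $K_i$, an integer $T\ge2$ and an integer
$$U\ge\max\{100,\ T,\ 2^I,\ 2^{n_I},\ K_\ell,\dots,K_I\}.$$
A *plan* consists of a set of at most $U^9$ open cells in these blocks, together with a *pool* of $U^{11}$ tables for each block, repetitions allowed. There are at most $2^{U^{13}}$ plans. To *fill* a plan, seal its cells. Then append to each remaining open cell of block $i$ a sequence of $K_i$ uniformly random entries of the block's pool, with all choices independent.

**Lemma 1.** *Let $\mathcal A$ be a randomized procedure that makes at most $T$ queries, each of length at most $T$. There is a plan such that, with probability at least $0.9$ over its fill, a run of $\mathcal A$ on the resulting library satisfies*
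$$\Pr[\mathsf{Miss}(i,g)]\le\gamma_i:=8T^3/K_i$$
*for all $\ell\le i\le I$ and all tables $g$ of block $i$.*

*Proof.* Let $\theta$ consist of a distribution $\nu_i$ on the tables of each block in the range, and a number $\lambda_c\in[0,1]$ for each open cell $c$ of these blocks. In a *$\theta$-extension*, these cells are treated independently. A cell $c$ of block $i$ is sealed with probability $\lambda_c$, and otherwise receives $K_i$ independent samples from $\nu_i$.

Run $\mathcal A$ on a random $\theta$-extension. Let $F_{i,g}(\theta)$ be the probability of $\mathsf{Miss}(i,g)$, and let $W_c(\theta)$ be the probability that $c$ is queried. Both are continuous in $\theta$, and $\sum_cW_c\le T$.

*The fixed point.* Put $\eta=U^{-8}$. Associate with $\theta$ the set of all $\theta'=((\nu'_i),(\lambda'_c))$ such that:

- $\nu'_i$ is supported on the tables $g$ that maximize $F_{i,g}(\theta)$;
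- $\lambda'_c=1$ if $W_c(\theta)>\eta$, and $\lambda'_c=0$ if $W_c(\theta)<\eta$.

This correspondence is defined on a finite product of simplices. It has a closed graph and nonempty convex values, so Kakutani's theorem gives a $\theta$ that belongs to its own set. Fix this $\theta$. At most $T/\eta\le U^9$ cells have $\lambda_c>0$, and every cell with $\lambda_c<1$ has $W_c\le\eta$.

*The bound on average.* For a cell $c$ of block $i$ that is open in the extension, let $\mathrm{gap}(c)$ be the largest $\nu_i$-measure of the tables fitting a query of length at most $T$ that fails in $c$. Set $\mathrm{gap}(c)=0$ if $c$ is sealed or there is no such query. The usual Occam argument [3] gives $\Pr[\mathrm{gap}(c)>t]\le2^{T+1}e^{-tK_i}$. Integrating yields $\mathbb E[\mathrm{gap}(c)]\le(T+2)/K_i$.

Whether $c$ is ever queried is independent of its contents. In a given run, the $\nu_i$-measure of the tables $g$ for which $\mathsf{Miss}(i,g)$ occurs is at most $T$ times the sum of the gaps of the queried cells of block $i$. Since $\nu_i$ is supported on maximizers,
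$$\max_gF_{i,g}(\theta)=\mathop{\mathbb E}_{g\sim\nu_i}F_{i,g}(\theta)\le\frac{T^2(T+2)}{K_i}\le\frac{\gamma_i}4.\tag{2}$$

*The bound for one library.* Put $k=U^3$, and consider three experiments, each with $k$ runs of $\mathcal A$ on independent coins.

(a) Each run has its own independent $\theta$-extension.

(b) All runs share one $\theta$-extension.

(c) Draw a plan by including each $c$ independently with probability $\lambda_c$ and sampling the entries of each pool independently from $\nu_i$. All runs share one fill of this plan.

Let $E$ be the event that, for some pair $(i,g)$, at least $\gamma_ik/2$ runs have $\mathsf{Miss}(i,g)$. There are at most $U2^{U+1}$ pairs, and $\gamma_i\ge1/U$. By (2) and a Chernoff bound, $E$ has probability at most $U2^{U+1}e^{-U^2/12}\le0.01$ in (a).

Sample each cell when it is first queried. Experiments (a) and (b) then agree until two runs query a common cell with $\lambda_c<1$. In (a), this has probability at most
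$$\binom k2\sum_{c:\lambda_c<1}W_c^2\le k^2\eta T/2\le0.005.$$
Experiments (b) and (c) agree until a position in a pool is drawn twice. At most $kTU\le U^5$ positions are drawn, so this also has probability at most $0.005$. Hence $\Pr[E]\le0.02$ in (c).

Suppose the library in (c) violates the conclusion for some $(i,g)$. Conditioned on that library, $E$ has probability at least $1-e^{-\gamma_ik/8}\ge1/2$. Violations therefore have probability at most $0.04$, and averaging over plans completes the proof. ∎

### 3.2 Learning from a Library

A *layer* of block $i$ consists of the tables appended to its open cells in one operation. We use two kinds of random layers, each with parameters $(\nu,K)$. In the first, every open cell receives $K$ independent samples from $\nu$. In the second, every open cell receives an independent random ordering of a set $H$. In that case $\nu$ is uniform on $H$ and $K=|H|$.

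Given $(r,h,x)$ and a bit $b$, let $X$ be the set of fitting tables and let $X_b=\{g\in X:g(x)=b\}$. Call the layer *fair* if the following holds for every such choice. The fraction of cells of the block whose first fitting table lies in this layer and belongs to $X_b$ is at most
$$\min\left\{\frac{\nu(X_b)}{\nu(X)},\ K\nu(X_b)\right\}+\frac1{10i},\tag{3}$$
where $0/0=0$. Later changes to the library do not affect fairness.

**Observation 1.** *If $i\ge10$ and $n_i\le2^{i-1}$, a random layer of either kind is fair with probability at least $1-2^{-i}$.*

*Proof.* Each cell is counted independently, with probability at most the minimum in (3). By Hoeffding's inequality, a given constraint fails with probability at most $\exp(-2^{2^i}/(50i^2))$. Viewing $h$ as a partial function, there are at most $2^{4\cdot2^{n_i}}$ nontrivial constraints. Apply a union bound. ∎

The learner is a randomized form of the halving algorithm [2,13]. Let the target $f$ have $r$ variables. For $i=1,2,\dots$, start with an empty list $h$ and repeat the following $4^i$ times.

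- Choose $t=100(r+2i+5)+1$ independent uniform cells $\rho_1,\dots,\rho_t$ of block $i$.
- Submit the hypothesis $x\mapsto\mathrm{Majority}_{a\le t}\,\Lambda_\Gamma(\rho_a,r,h,x)$.
- Halt if it is correct. Otherwise, add the labelled counterexample to $h$.

**Lemma 2.** *Let $i\ge10$. Suppose block $i$ consists of at most $i$ fair layers, each with $K\le2^{2^i}$, and $f$ appears in at least $9/10$ of its cells. Then with probability at least $0.99$ the learner identifies $f$ in time $\mathrm{poly}(r,2^i)$.*

*Proof.* Consider phase $i$. A bit that fewer than $0.4$ of the cells give as their answer wins the vote with probability at most $e^{-t/50}$. By a union bound over the $2^r$ inputs and $4^i$ rounds, with probability at least $0.99$ this never happens. Assume that it does not.

Suppose a hypothesis wrongly predicts $b$ at $x$. Then at least $0.3$ of the cells both contain $f$ and answer $b$. Since $f$ fits, each of these cells has a first fitting table, and that table lies in $X_b$. Some layer supplies it in at least a $0.3/i$ fraction of all cells. Charge the mistake to this layer. By (3),
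$$\frac{\nu(X_b)}{\nu(X)}\ge\frac1{5i}\qquad\text{and}\qquad\nu(X)\ge\frac1{5iK}.$$
The counterexample removes $X_b$ from $X$, so it multiplies $\nu(X)$ by at most $1-1/(5i)$. A layer is therefore charged at most $1+5i\ln(5iK)$ times. Summing over the layers gives fewer than $4^i$ mistakes, so the learner halts by the end of phase $i$. ∎

## 4 The Barrier

### 4.1 Writing a Table into the Algebraic Oracle

Let $\Omega=\Omega^0\times\Omega^1$ be a product of two finite Boolean cubes, with the uniform measure. Suppose the coordinates of $\Omega^b$ include $Z$ disjoint rows $\omega^b[z]$ of $L$ bits each.

An *experiment of cost $q$* draws a seed independently of $\omega\in\Omega$ and produces an outcome. For each seed, $\Omega$ must split into at most $2^q$ rectangles on which the outcome is constant. For an event $E$ on outcomes, write $p_E(\omega)$ for its probability over the seed.

**Lemma 3.** *Fix an experiment of cost $q$, a finite family $\mathcal E$ of events, a set $G\subseteq\Omega$ of measure at least $2^{-D}$, a string $y\in\{0,1\}^L$ and $\delta>0$. Put*
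$$J=\lceil2\delta^{-2}(D+L+\log|\mathcal E|+7)\rceil,\qquad D'=Jq+D+L+6.$$
*If $Z\ge50D'$, then there are a row $z$, a point $\omega\in G$ and a set $G'\subseteq\Omega$ of measure at least $2^{-D'}$ such that every $\xi\in G'$ satisfies*
$$\xi^0[z]\oplus\xi^1[z]=y\qquad\text{and}\qquad|p_E(\xi)-p_E(\omega)|\le\delta\ \text{ for all }E\in\mathcal E.$$

*Proof.* Draw $J$ seeds. Call a point $\xi$ *misjudged* if the empirical frequency of some $E\in\mathcal E$ differs from $p_E(\xi)$ by more than $\delta/2$. By Hoeffding's inequality and averaging, we can fix the seeds so that the misjudged points have measure at most $2|\mathcal E|e^{-J\delta^2/2}\le2^{-D-L-6}$.

These seeds split $\Omega$ into at most $2^{Jq}$ rectangles on which all empirical frequencies are constant. Each of the following sets has measure at most $2^{-D-2}$:

- the misjudged points;
- the union of the rectangles of measure below $2^{-Jq-D-2}$;
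- the union of the rectangles in which more than a $2^{-L-4}$ fraction of the points are misjudged.

Choose $\omega\in G$ outside all three, and let $R$ be its rectangle. Every point of $R$ that is not misjudged satisfies the required inequalities.

Let $\xi$ be uniform on $R$. Its halves are independent, and their entropy deficiencies sum to at most $D'$. By subadditivity, for some $z$ both $\xi^0[z]$ and $\xi^1[z]$ have entropy at least $L-1/50$. By Pinsker's inequality, both are within statistical distance $1/10$ of uniform. Each therefore gives probability at least $2^{-L-1}$ to at least $4/5$ of all strings. Consequently,
$$\Pr\big[\xi^0[z]\oplus\xi^1[z]=y\big]\ge\tfrac35\cdot2^L\cdot2^{-2L-2}>2^{-L-3}.$$
Removing the misjudged points from this event leaves at least a $2^{-L-4}$ fraction of $R$. Take this set as $G'$. ∎

### 4.2 The Construction

*Proof (of Theorem 1).*

**Parameters.** For large $j$, define
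$$n_j=\max\{n:S(n)\le2^j\},\qquad T_j=\max\{T(n_j),2^j\},\qquad I_j=\lfloor\log T_j\rfloor,$$
$$B_j=(2^{j+n_j}T_j)^{10},\qquad U_j=(B_{I_j})^{I_j},\qquad\tau_j=2^{-2j-n_j}.$$
For $j\le i\le I_j$, put
$$K_{j,i}=B_i^{\,i-j+1},\qquad\gamma_{j,i}=8T_j^3/K_{j,i}.$$
Stage $j$ will add a layer of length $K_{j,i}$ to block $i$, so later layers are much shorter than earlier ones. Note that $K_{j,i}\le U_j$.

We claim that $\log U_j=o(2^j)$. Write $n=n_j$ and $v=v(n)\ge n$. If $T(n)\ge2^j$, then $I_j\le\log T(n)$, $n_{I_j}\le v$ and $T_{I_j}\le T(v)$. By (1),
$$\log U_j\le10\log T(n)\cdot(v+2\log T(v))=o(S(n))=o(2^j).$$
Otherwise $I_j=j$ and $\log U_j=10j(2j+n)$. Condition (1) gives $n=o(S(n)/\log S(n))=o(2^j/j)$, and the claim follows again.

Fix $j_0\ge10$ such that $U_j^{21}\le2^{2^{j-3}}$ for all $j\ge j_0$. In particular, $n_j\le2^{j-1}$ for these $j$. With $D_j=2^{2^{j-2}}$ we have
$$D_{j-1}U_j^{21}\le D_j.\tag{4}$$

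*Slice $j$* of $A$ consists of the strings $(b,z,w)$ with $|b|=1$, $|z|=2^j$ and $|w|=j+n_j+1$. Different slices occupy different lengths. The oracle $A$ is empty outside the slices $j\ge j_0$, and the blocks $i<j_0$ of the library remain empty.

**Runs.** Enumerate the randomized oracle machines as $M_1,M_2,\dots$. Consider the pairs $(e,x)$ with $1\le e\le j$ and $1\le|x|\le n_j$, and let $N_j\le j2^{n_j+1}$ be their number. A *level-$j$ run* chooses one such pair uniformly and simulates $M_e(x)$ for $T_j$ steps. It cannot reach a block or slice with index above $I_j$. Let $\mathsf{Acc}(e,x)$ be the event that it chooses $(e,x)$ and accepts.

Stage $j$ will define a *reference library* $\Gamma_j^*$. Until the end of the construction, level-$j$ runs use this library. For a later library $\Gamma$, let $\mathsf{Hit}(\Gamma)$ be the event that some query of the run fails in $\Gamma_j^*$ but succeeds in $\Gamma$. Outside this event, the run would be identical with $\Gamma$.

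**The invariant.** After stage $\ell$ we have a library $\Gamma_\ell$, and the slices up to $\ell$ are fixed. We also have a set $G_\ell$ of settings of the remaining slices. It depends on finitely many bits and has measure at least $2^{-D_\ell}$.

Write $\sigma_{j,\ell}=\sum_{t=j}^\ell\tau_t$. For every $A$ given by $G_\ell$ and every $j_0\le j\le\ell$, the level-$j$ run satisfies the following, where the numbers $a_j(e,x)$ are chosen at stage $j$.

- **(I1)** $|\Pr[\mathsf{Acc}(e,x)]-a_j(e,x)|\le2\sigma_{j,\ell}$ for all $(e,x)$.
- **(I2)** $\Pr[\mathsf{Miss}(i,g)]\le(2-2^{j-\ell-1})\gamma_{j,i}$ for all $j\le i\le I_j$ and all $g$.
- **(I3)** $\Pr[\mathsf{Hit}(\Gamma_\ell)]\le3\sigma_{j,\ell}$.

Initially, all cells are open and empty, and $G_{j_0-1}$ contains every setting. Stage $\ell$ has four steps. Write $U=U_\ell$.

**Step 1: choosing a plan.** For each $A$ in $G_{\ell-1}$, apply Lemma 1 to the level-$\ell$ run, the library $\Gamma_{\ell-1}$, the blocks $\ell,\dots,I_\ell$ and the lengths $K_{\ell,i}$. Keep those $A$ that receive the most common plan. This multiplies the measure by at least $2^{-U^{13}}$. Let $\nu_i$ be the distribution of a uniform entry of that plan's pool for block $i$.

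**Step 2: filling it.** Fix a remaining $A$ and fill the plan at random. Each of the following holds with probability at least $0.9$.

(a) The level-$\ell$ run on the filled library has $\Pr[\mathsf{Miss}(i,g)]\le\gamma_{\ell,i}$ for all $\ell\le i\le I_\ell$ and all $g$.

(b) All new layers are fair.

(c) For each $j<\ell$, with probability at most $\tau_\ell$ the level-$j$ run has a failed query that is fitted by a new table in the queried cell.

Items (a) and (b) follow from Lemma 1 and Observation 1. For (c), fix a level-$j$ run and a failed query to an open cell of block $i$. A new table in that cell fits it with probability at most
$$K_{\ell,i}\cdot\Pr_{g\sim\nu_i}[\mathsf{Miss}(i,g)\text{ occurs in this run}].$$
Sum over the queries, average over the run and apply (I2). The expectation, over the fill, of the probability in (c) is at most
$$\sum_{i=\ell}^{I_j}T_jK_{\ell,i}\cdot2\gamma_{j,i}\ \le\ \sum_{i\ge\ell}\frac{16T_\ell^4}{B_i}\ \le\ \frac{32T_\ell^4}{B_\ell}\ \le\ \frac{\tau_\ell}{10\ell}.$$
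Markov's inequality and a union bound over $j$ give (c).

By averaging, some fill satisfies (a), (b) and (c) for at least half of the remaining $A$. Call the resulting library $\Gamma_\ell^*$, and keep those $A$.

**Step 3: adding the machines' tables.** Round each level-$\ell$ probability $\Pr[\mathsf{Acc}(e,x)]$ down to a multiple of $\tau_\ell$. Let $(a_\ell(e,x))$ be the most common resulting vector, and keep those $A$ that produce it. This multiplies the measure by at least $2^{-U^2}$.

For $e\le\ell$ and $1\le n\le n_\ell$, define a function on $\{0,1\}^n$ by
$$f_{\ell,e,n}(x)=1\iff N_\ell\,a_\ell(e,x)\ge1/2.$$
Let $H_\ell$ consist of these functions and all their restrictions, so that $|H_\ell|\le\ell4^{n_\ell}$. Append an ordering of $H_\ell$ to each open cell of block $\ell$. By Observation 1, the orderings can be chosen to form a fair layer. The resulting library is $\Gamma_\ell$.

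Let $j\le\ell\le I_j$. By (I2) or (a), this layer increases the probability of $\mathsf{Hit}$ at level $j$ by at most
$$|H_\ell|\cdot2\gamma_{j,\ell}\le16\,\ell\,4^{n_\ell}T_\ell^3/B_\ell\le\tau_\ell.$$
If $\ell>I_j$, it has no effect on level $j$.

**Step 4: writing them into $A$.** Encode $(e,x)$ as an address $w(e,x)$ consisting of $e$ in $\ell$ bits, followed by $0^{n_\ell-|x|}1x$. Let $y$ be the string of length $L=2^{\ell+n_\ell+1}\le U$ with $y_{w(e,x)}=f_{\ell,e,|x|}(x)$ and zeros elsewhere.

Let $\Omega$ comprise slice $\ell$ and the finitely many other unfixed slices on which our set or our runs depend. Split its coordinates according to the first bit $b$. Slice $\ell$ supplies $Z=2^{2^\ell}$ rows in each half.

Consider the experiment that performs one run of each level $j\le\ell$. An answer of $\tilde A$ is a sum of two field elements, one determined by each half. Revealing both for every query shows that the experiment has cost at most $2\ell T_\ell^2\le U$.

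Let $\mathcal E$ consist of all the events in (I1)–(I3), so that $\log|\mathcal E|\le U^2$. The remaining set of oracles has measure at least $2^{-D}$, where $D=D_{\ell-1}U^{14}$. Apply Lemma 3 with $\delta=U^{-2}$. We have $J\le D_{\ell-1}U^{19}$, and by (4),
$$D'\le D_{\ell-1}U^{21}\le D_\ell\le Z/50.$$
The lemma supplies a row $z_\ell$ and a set $G'$. By averaging, fix slice $\ell$ so that the corresponding fiber of $G'$ has measure at least $2^{-D_\ell}$. This fiber is $G_\ell$.

It remains to check the invariant. Just before Step 4, the bounds in (I1), (I2) and (I3) held with right sides
$$2\sigma_{j,\ell}-\tau_\ell,\qquad(2-2^{j-\ell})\gamma_{j,i},\qquad3\sigma_{j,\ell}-\tau_\ell,$$
respectively. Step 4 adds at most $\delta$ to each. Since $\delta\le\tau_\ell$ and $\delta\le2^{-\ell-1}\gamma_{j,i}$, the invariant is restored.

**The class.** Block $\ell$ and slice $\ell$ never change after stage $\ell$. Let $\Gamma$ and $A$ be the limits, and put $\Lambda=\Lambda_\Gamma$. By construction,
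$$f_{\ell,e,n}(x)=A(0,z_\ell,w(e,x))\oplus A(1,z_\ell,w(e,x)).$$
Let $\mathcal C$ consist of these circuits and all their restrictions. A circuit from stage $\ell$ has size between $2^\ell$ and $O(2^\ell)$, and it computes a member of $H_\ell$.

**Learnability.** Block $i$ has at most $i$ layers. All are fair and have $K\le U_i\le2^{2^i}$. Only stages $j\le i$ seal cells of this block. They seal at most $iU_i^9$ cells, which is less than a tenth of the block. Every other cell contains all of $H_i$. Lemma 2 now proves the first assertion of the theorem.

**The upper bound.** Fix $j$ and take $\ell\ge I_j$. Everything that a level-$j$ run can query is final after stage $\ell$, so the invariant applies to $A$ and $\Gamma$. By (I1), (I3) and $\sigma_{j,\ell}\le2\tau_j$, the probability of $\mathsf{Acc}(e,x)$ with the actual oracles $(\tilde A,\Lambda)$ is within $10\tau_j$ of $a_j(e,x)$.

Hence the probability that $M_e(x)$ accepts within $T_j$ steps differs from $N_ja_j(e,x)$ by at most
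$$10N_j\tau_j\le20j4^{-j}<1/4.$$
If $M_e$ halts within $T_j$ steps on inputs of length $n\le n_j$, then $f_{j,e,n}$ agrees with it wherever it keeps the promise.

Let $M_e$ run in time $T$. For large $n$, take $j=\lceil\log S(n)\rceil$. Then $e\le j$, $n\le n_j$ and $T(n)\le T_j$, and the circuit for $f_{j,e,n}$ has size $O(S(n))$. For the finitely many remaining lengths, take any sufficiently large $j$. This proves $\mathsf{PromiseBPTIME}(T)\subseteq\mathsf{SIZE}(S)[\mathcal C]$.

For a machine with one bit of advice, apply this argument to both values of the bit, and select the appropriate circuit at each length. ∎

## 5 The Matching Lower Bound

We first recall the construction of Trevisan and Vadhan [17], with the oracle handled as in [1].

**Lemma 4.** *For every $A$ and all large $m$ there are polynomials $p_0,\dots,p_D$ over a field $\mathbb F$ of characteristic 2 with the following properties. The numbers $D$ and $|\mathbb F|$ and the number of variables are $\mathrm{poly}(m)$, and all total degrees are below $|\mathbb F|/2$. In deterministic time $\mathrm{poly}(m)$ one can:*

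1. *evaluate $p_0$ using $\tilde A$;*
2. *evaluate $p_t$ using an oracle for $p_{t-1}$;*
3. *using an oracle for $p_D$, print a truth table on $\lceil2\log m\rceil$ variables that has no $A$-circuit of size $m$.*

*Proof.* Such a table exists by counting. A deterministic machine with oracle $A$ computes any bit of the first one in space $\mathrm{poly}(m)$. Give it unique accepting and rejecting configurations, each of which is its own successor.

Its one-step relation is a polynomial-size formula in the bits of two configurations and the values of $A$ on prefixes of the query tape. Arithmetize this formula, replacing those values by $\tilde A$. The result is $p_0$, which has polynomial degree.

Suppose $P(u,u')$ represents the $a$-step relation on Boolean points. Form $P(u,z)P(z,u')$ and sum out the variables of $z$ over $\{0,1\}$, one at a time. Then linearize the remaining variables one at a time, using the operation $p\mapsto(1-x)p|_{x=0}+xp|_{x=1}$. As the machine is deterministic, the result represents the $2a$-step relation.

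Each operation uses two evaluations of the preceding polynomial, and the degrees stay polynomial. After polynomially many doublings, the relation determines the machine's output. List all the intermediate polynomials, and choose $\mathbb F$ large enough. ∎

*Proof (of Theorem 2).* We may assume that $\mathcal C$ has a PAC learner with membership queries. Suppose that the stated inclusion holds, for a sufficiently large $c$. View each output bit of each $p_t$ as a Boolean function, and let $s(m)$ be the largest $\mathcal C$-size among these functions. It is finite, because the assumed inclusion covers all finite languages.

Given a bound $s\ge s(m)$, we can evaluate every $p_t$ with high probability in time $\mathrm{poly}(m,s)$. Proceed by induction on $t$. Learn the bits of $p_t$ under the uniform distribution with sufficiently small inverse-polynomial error, answering queries by means of $p_{t-1}$. Then recover $p_t$ at any desired point by interpolating the hypotheses along random lines and taking a majority. Repetition makes the total error small.

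Let $r(m)\ge m$ be a polynomial bound on the length of a description of an index $t$, an output bit and an evaluation point. Call $n=2^d+m$ *admissible for $m$* if $2^d>r(m)$. Such a length determines $m$.

Define a language $L$ as follows. Suppose $n$ is admissible for $m$ and $s(m)\le nS(2n)$. Then the first $r(m)$ input bits specify a bit of some $p_t$ at some point, and $L$ returns that bit. At all other lengths, $L$ is empty. One bit of advice distinguishes the two cases, and $L$ is then decided in time $\mathrm{poly}(nS(2n))$. By assumption, $L$ has $\mathcal C$-circuits of size at most $aS(n)$ for some constant $a$.

For large $m\ge a$, take the least admissible $n=2^d+m$ with $s(m)\le nS(2n)$. Restricting the circuit for $L$ gives $s(m)\le aS(n)$. If $n'=2^{d-1}+m$ were admissible, we would have $s(m)\le n'S(2n')$, contrary to minimality. Thus $n\le3r(m)$, and
$$s(m)\le aS(3r(m)).$$

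Now, on inputs of length $n$, set $m=S(n)^2$. Use this bound on $s(m)$ to compute the table from Lemma 4, and apply it to the first $\lceil2\log m\rceil\le n$ input bits. This takes randomized time at most $S(S(n)^c)^c$. The resulting language has no $A$-circuits of size $O(S(n))$, a contradiction. ∎

## 6 Unkeeping Promises in Exponential Time

*Proof (of Theorem 3).* Apply Theorem 1 with $S(n)=2^{n^\varepsilon}$ and $T(n)=2^{n^2}$. Choose $\kappa$ such that, for large $s$, the learner succeeds within $s^\kappa$ steps with probability at least $2/3$ on targets whose size and arity are at most $s$.

Put $r=\lceil(\kappa+1)\log s\rceil$. To test a truth table $y$ on $r$ variables, run the learner on $y$ for $s^\kappa$ steps, answering its equivalence queries by exhaustive comparison. Accept if it finds $y$. Every table of $\mathcal C$-size at most $s$ is accepted with probability at least $2/3$.

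For fixed coins, the final hypothesis is determined by the answers that the learner reads. So at most $2^{O(s^\kappa)}$ tables are accepted. For large $s$, a uniformly random table is therefore accepted with probability at most $1/10$.

We now use the search-to-decision method of [9]. Let $p(u)$ be the probability of accepting a uniformly random table with prefix $u$. The instances of $\Pi$ are the pairs $(1^s,u)$ with $|u|<2^r$. Such a pair is a yes-instance if $p(u0)\le p(u1)-2^{-r}$, and a no-instance if $p(u1)\le p(u0)-2^{-r}$. Sampling shows that $\Pi\in\mathsf{PromiseBPP}$.

Given a consistent $O$, build a table bit by bit, appending 0 exactly when $O$ accepts. Each step increases $p$ by at most $2^{-r-1}$. The final table is accepted with probability at most $0.6$, so its $\mathcal C$-size exceeds $s$. Take $s=2^{2n/c}$, with $c$ large enough that $r\le n$, and apply the table to the first $r$ input bits. This proves $\mathsf E^O\not\subseteq\mathsf{SIZE}(2^{n/c})[\mathcal C]$.

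Next, let $L\in\bigcap_O\mathsf E^O$. There are a clocked exponential-time machine $M$ and a finite partial oracle $\pi$ consistent with $\Pi$ such that $M^O$ decides $L$ for every consistent $O$ extending $\pi$. Otherwise, we could defeat the machines one at a time by finite extensions and obtain a consistent $O$ with $L\notin\mathsf E^O$.

Simulate $M$, using $\pi$ where it is defined. Answer the other queries with an amplified algorithm for $\Pi$, storing the answers for reuse. With high probability, all answers agree with some consistent extension of $\pi$. Hence $L\in\mathsf{BPE}\subseteq\mathsf{SIZE}(2^{n^\varepsilon})[\mathcal C]$. ∎

## 7 Discussion and Open Questions

When the hard language may take arbitrary polynomial time, the lower bounds from deterministic and randomized learning look alike, because polynomials are closed under composition. Theorems 1 and 2 show that in the black-box model they differ by one composition.

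The barrier has two restrictions. First, $\Lambda$ has no algebraic extension. A proof that arithmetizes the learner's code, as the iterated win-win method of [5] does for a primality test, lies outside our model. Does Theorem 1 survive when $\Lambda$ is extended as well?

Second, our class $\mathcal C$ is built for the purpose. The theorem limits implications that hold for every circuit class, as those of [18] do. It does not exclude stronger conclusions for classes with more structure. Which closure properties suffice to avoid the composition?

Finally, Theorem 3 concerns exponential time. It does not settle the polynomial-time compactness question of [18], or whether the advice bit can be removed.

## References

1. Aaronson, S., Wigderson, A.: Algebrization: a new barrier in complexity theory. ACM Trans. Comput. Theory 1(1), 2:1–2:54 (2009)
2. Angluin, D.: Queries and concept learning. Machine Learning 2, 319–342 (1988)
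3. Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K.: Occam's razor. Inf. Process. Lett. 24(6), 377–380 (1987)
4. Chen, L., Hu, Y., Ren, H.: New algebrization barriers to circuit lower bounds via communication complexity of Missing-String. arXiv:2511.14038 (2025)
5. Chen, L., Lu, Z., Oliveira, I.C., Ren, H., Santhanam, R.: Polynomial-time pseudodeterministic construction of primes. In: FOCS (2023)
6. Fallenstein, B., Taylor, J., Christiano, P.F.: Reflective oracles: a foundation for game theory in artificial intelligence. In: LORI (2015)
7. Fortnow, L., Klivans, A.R.: Efficient learning algorithms yield circuit lower bounds. J. Comput. Syst. Sci. 75(1), 27–36 (2009)
8. Goldberg, H., Nanashima, M., Oliveira, I.C.: Learning, compression, and meta-complexity. arXiv:2610.16535 (2026)
9. Goldreich, O.: In a world of P = BPP. In: Studies in Complexity and Cryptography, pp. 191–232 (2011)
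10. Impagliazzo, R., Rudich, S.: Limits on the provable consequences of one-way permutations. In: STOC, pp. 44–61 (1989)
11. Kakutani, S.: A generalization of Brouwer's fixed point theorem. Duke Math. J. 8(3), 457–459 (1941)
12. Klivans, A., Kothari, P., Oliveira, I.C.: Constructing hard functions from learning algorithms. In: CCC, pp. 86–97 (2013)
13. Littlestone, N.: Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Machine Learning 2, 285–318 (1988)
14. Miltersen, P.B., Vinodchandran, N.V., Watanabe, O.: Super-polynomial versus half-exponential circuit size in the exponential hierarchy. In: COCOON, pp. 210–220 (1999)
15. Oliveira, I.C., Santhanam, R.: Conspiracies between learning algorithms, circuit lower bounds and pseudorandomness. In: CCC (2017). arXiv:1611.01190
16. Santhanam, R.: Circuit lower bounds for Merlin–Arthur classes. SIAM J. Comput. 39(3), 1038–1061 (2009)
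17. Trevisan, L., Vadhan, S.P.: Pseudorandomness and average-case complexity via uniform reductions. Computational Complexity 16(4), 331–364 (2007)
18. Volkovich, I.: On learning, lower bounds and (un)keeping promises. In: ICALP (2014). ECCC TR14-058
19. Wilson, C.B.: Relativized circuit complexity. J. Comput. Syst. Sci. 31(2), 169–181 (1985)
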